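# Combinatorial Penalties: What does it cost to exclude a support?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured regularizer should recover the supports of a model and should not select supports outside it. We determine the price of the second requirement for the homogeneous and non-homogeneous convex relaxations of combinatorial penalties. Suppose that every selectable support, except the full one, must lie within $t$ deletions of a down-monotone model of sparsity $k$. In the worst case over models, the best stability margin over *all* set functions is then exactly $\frac1{t+1}\big(\frac{t+1}{t+2}\big)^{k-t}$. This margin determines, up to polynomial factors, the sample size of the plain and adaptive estimators under orthogonal design. In particular, enforcing the dispersive model exactly takes exponentially many samples. For $\rho$-submodular penalties, we prove a sharp transition from exponential to polynomial sample size at $t=\rho k$.

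## 1 Introduction

Structured sparsity starts from a family $\mathcal M$ of plausible supports for an unknown vector. A standard example is the *dispersive* model, which permits at most one non-zero coefficient in each of several groups and describes neural spike trains [4, 7]. The convex approach encodes $\mathcal M$ by a set function $F$ and regularizes with a convex relaxation of it. Two relaxations are in use: the homogeneous envelope $\Omega_p$ [2, 3] and the non-homogeneous envelope $\Theta_p$ [1, 4].

El Halabi, Bach and Cevher [1] showed that $\Theta_\infty$ is tight for every monotone $F$. They also showed that selected supports are almost surely *weakly stable*, and that an adaptive estimator asymptotically recovers *strongly stable* ones. For down-monotone models, they concluded that $\Theta_\infty$ recovers only the feasible supports [1, Section 4.3].

That conclusion describes the supports whose recovery is guaranteed. It does not restrict the supports that can be selected. Near the origin, the relaxation in question is the $\ell_1$-norm, and it can select any support.

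Other penalties do exclude supports. Every intersection-closed family containing $\emptyset$ and the full set is the family of patterns of a submodular norm [2, 5], and this covers down-monotone models. However, the recovery guarantees of [2] degrade with the smallest marginal gain of the penalty. We are led to ask:

> Can some combinatorial penalty exclude the infeasible supports and still recover the feasible ones from a reasonable number of samples?

We know of no earlier lower bound on this trade-off that holds across all set functions. Our contributions are the following:

- We characterize the supports that each relaxation can select, and show that a quantitative form of discrete stability determines the sample size (Section 2).
- We show that excluding supports forces submodular inequalities on an arbitrary penalty (Section 3.1).
- We find the exact worst-case trade-off between exclusion and stability (Section 3.2), and the exact optimum for every dispersive model with a non-bipartite conflict graph (Section 3.3). The answers are the same for $\Omega_p$ and $\Theta_p$.
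- We show that a superpolynomial lower bound remains for binary signals and oracle tuning (Section 3.4).
- We prove a sharp threshold for the $\rho$-submodular penalties of [1]. It gives an exponential separation between submodular and general penalties (Section 4).

All proofs are in the Appendix.

**Notation.** Let $V=\{1,\dots,d\}$. We write $A+i=A\cup\{i\}$, $A-i=A\setminus\{i\}$, $F(i|A)=F(A+i)-F(A)$ and $\kappa(A)=\sum_{i\in A}\kappa_i$. The indicator vector of $A$ is $\mathbb 1_A$, and $w_A=w\circ\mathbb 1_A$. Powers, absolute values and the product $\circ$ act entrywise. Throughout, $p\in(1,\infty]$ and $1/p+1/q=1$.

A *model* is a down-monotone family $\mathcal M$ that contains all singletons but not $V$. Its members are *feasible*, and its *sparsity* $k$ is the size of its largest member. The *excess* $\mathrm{ex}(A)$ is the least number of deletions that make $A$ feasible. The *partition model* $\mathcal P_{k,m}$ is the dispersive model with $k$ disjoint groups of size $m$, so that $d=km$.

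## 2 Combinatorial penalties and allowed supports

A *penalty* is a function $F:2^V\to[0,\infty]$ that vanishes only at $\emptyset$ and is finite on $\mathcal M$. Neither relaxation changes when $F$ is replaced by its monotonization, so we take $F$ monotone.

### 2.1 Homogeneous and non-homogeneous relaxations

Consider $\frac1qF(\mathrm{supp}(w))+\frac1p\|w\|_p^p$, where for $p=\infty$ the last term is the constraint $\|w\|_\infty\le1$. Its convex envelope is $\Theta_p$, and its positively homogeneous convex envelope is $\Omega_p$. A *relaxation* $\Phi$ is either of these.

We use two known descriptions [1, 3]. First, the Fenchel conjugates are

$$\Theta_p^*(s)=\tfrac1q\max_{S\subseteq V}\{\|s_S\|_q^q-F(S)\},\qquad \Omega_p^*(s)=\begin{cases}0&\text{if }\|s_S\|_q^q\le F(S)\text{ for all }S,\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$

Second, for $w\ge0$ and a budget $B\in(0,\infty]$, let

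$$\mathrm{cov}_B(w)=\min_{a\ge0}\Big\{\sum_Sa_SF(S):\ \sum_Sa_S\mathbb 1_S\ge w,\ \sum_Sa_S\le B\Big\},\tag{2}$$

where $S$ ranges over nonempty sets of finite penalty. Then $\Omega_\infty(w)=\mathrm{cov}_\infty(|w|)$ and $\Theta_\infty(w)=\mathrm{cov}_1(|w|)$. We call a feasible $a$ a *cover*. It *uses* the sets with $a_S>0$.

The *lower combinatorial envelope* (LCE) is $A\mapsto\Omega_\infty(\mathbb 1_A)$ for $\Omega_p$, and $A\mapsto\Theta_\infty(\mathbb 1_A)=F(A)$ for $\Theta_p$. Replacing $F$ by the LCE leaves the relaxation unchanged.

### 2.2 Allowed supports

We study regression with $X^\top X=nI$ and standard Gaussian noise. The least-squares estimate is $z=w^*+\xi/\sqrt n$ with $\xi\sim\mathcal N(0,I)$, and we treat $n\ge1$ as a real parameter. For $\alpha\in(0,1]$ and $\lambda>0$, let

$$\hat w=\arg\min_w\ \tfrac12\|z-w\|_2^2+\lambda\,\Phi(|z|^{\alpha-1}\circ w).\tag{3}$$

This is the plain estimator for $\alpha=1$ and the adaptive estimator of [1] for $\alpha<1$.

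Following [1], a set $U$ is *weakly stable* if there are $M>0$ and a vector $w$ with support $U$ such that $\Phi(w)<\infty$ and $\Phi(w+\Delta)\ge\Phi(w)+M\|\Delta\|_\infty$ for all $\Delta$ supported outside $U$.

A set is *active* at $\kappa\ge0$ if it minimizes $F(S)-\kappa(S)$. For $\Theta_p$, every $\kappa\ge0$ is *admissible*. For $\Omega_p$, we call $\kappa$ admissible if this minimum is zero.

**Proposition 1.** *The following are equivalent.*

1. *$U$ is weakly stable.*
2. *$U$ is a union of sets that are active at a common admissible $\kappa$ with positive entries.*
3. *The plain estimator has support $U$ with positive probability.*

We call such supports *allowed*. For $\Omega_p$, condition 2 is a form of the union-of-groups property of the latent group Lasso [3, 6]. By the proposition, the allowed supports do not depend on $p$, and $\Theta_p$ allows every support that $\Omega_p$ allows.

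**Example 1 (Down-monotone penalties).** As in [1], let $F(A)=|A|$ on $\mathcal M$ and $F(A)=\infty$ elsewhere. All singletons are active at $\kappa=\mathbb 1_V$. Hence both relaxations allow all $2^d$ supports.

The full support is always allowed, so the next definition exempts it.

**Definition 1 (Enforcement).** A relaxation *enforces $\mathcal M$ with tolerance $t$* if every allowed support $U\ne V$ has $\mathrm{ex}(U)\le t$. It enforces $\mathcal M$ *exactly* if $t=0$.

### 2.3 Margins and sample size

**Definition 2 (Margin).** With $F$ the LCE of $\Phi$, let

$$\delta(\Phi)=\min_{J\in\mathcal M,\ i\notin J}F(i|J),\qquad \mu(\Phi)=\delta(\Phi)/F(V).$$

We call $\mu(\Phi)$ the *margin*. Since $\mathcal M$ is down-monotone, $\delta>0$ says that all feasible supports are strongly stable in the discrete sense of [1].

Let $n^*(\Phi)$ be the infimum of those $n$ for which some $\lambda$ gives $P(\mathrm{supp}(\hat w)=\mathrm{supp}(w^*))\ge3/4$ for every $w^*$ with feasible support and non-zero entries of magnitude at least one. Put

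$$\gamma=q(2-\alpha).$$

**Proposition 2.** *Every relaxation $\Phi$, with LCE $F$, satisfies*

$$\frac14\Big(\frac{\max_jF(\{j\})}{\delta(\Phi)}\Big)^{2/\gamma}\ \le\ n^*(\Phi)\ \le\ 32\log(8d)\Big(\frac d{\mu(\Phi)}\Big)^{2/\gamma}.$$

## 3 The price of enforcing a model

### 3.1 Exclusion forces submodular inequalities

Prescribing which gains of a submodular function vanish can force other gains to be large. This idea underlies Csirmaz's polynomial lower bound for secret sharing [8]. Our penalties need not be submodular, but the relaxation itself supplies the required inequalities.

**Theorem 1.** *Let $N\le d$ be such that any two sets of excess at most $t$ have a union of size less than $N$. Suppose every support of size less than $N$ allowed by $\Phi$ has excess at most $t$, and let $F$ be the LCE of $\Phi$.*

*Let $A_1,\dots,A_b\supseteq J$ have finite penalties and satisfy $\mathrm{ex}(\bigcup_lA_l)>t$. Then some set $H$ with $|H|\ge N$ satisfies*

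$$F(H)-F(H\cap J)\le\sum_{l=1}^b\big(F(A_l)-F(J)\big).\tag{4}$$

*In particular, for $N=d$,*

$$F(V)+(b-1)F(J)\le\sum_{l=1}^bF(A_l).\tag{5}$$

Applied to all singletons, (5) gives $F(V)\le d\max_jF(\{j\})$. Whenever (5) holds, Proposition 2 therefore shows that $n^*$ equals $\mu^{-2/\gamma}$ up to a polynomial factor in $d$.

### 3.2 Optimal margins

For integers $0\le t\le k$, define

$$\mu_{k,t}=\frac1{t+1}\Big(\frac{t+1}{t+2}\Big)^{k-t}.$$

**Theorem 2.**

**(a)** *Every model of sparsity $k$ has a penalty whose two relaxations enforce it with tolerance $t$ and have margin at least $\mu_{k,t}$.*

**(b)** *Let $m\ge2t+3$. Every relaxation that enforces $\mathcal P_{k,m}$ with tolerance $t$ has margin at most $\mu_{k,t}$.*

**(c)** *Let $m\ge3k(t+1)$ and $1\le\ell\le k$. For $\mathcal P_{k,m}$, suppose only that the allowed supports of size less than $\ell d/k$ have excess at most $t$. Then*

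$$n^*(\Phi)\ge\frac14\Big[\frac1{t+2}\Big(\frac{t+2}{t+1}\Big)^{\ell}\Big]^{2/\gamma}.$$

The penalty in (a) is explicit. It is a concave function of $|A|$ on $\mathcal M$ and is constant outside $\mathcal M$. Part (c) shows that the lower bound does not rest on $V$ being the only exempt support. Exempting all supports of size at least $d/2$ leaves an exponent of order $k/(t+1)$.

**Corollary 1.** *Let $m\ge2t+3$. Among the relaxations of either type that enforce $\mathcal P_{k,m}$ with tolerance $t$, the best sample size satisfies*

$$\log n^*=\frac{2(k-t)}{q(2-\alpha)}\log\Big(1+\frac1{t+1}\Big)+O(\log d).$$

For exact enforcement with $p=\infty$, the plain estimator needs $4^k$ samples up to polynomial factors. Adaptive weights cannot bring this below $2^k$. A tolerance of order $k/\log d$, however, brings the sample size down to a polynomial for every model.

**Remark 1.** These lower bounds concern relaxations of set functions, and do not extend to all monotone convex regularizers. Let $\phi(w)=\sum_{A\notin\mathcal M}\prod_{j\in A}\frac{w_j^2}{1+w_j^2}$, and take $\epsilon>0$ small enough that $\epsilon\phi+\frac1{2d}\|\cdot\|_2^2$ is convex. Then

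$$\tfrac12\|w\|_2^2+\sum_i\max\{|w_i|,\epsilon\phi(w)\}$$

is convex and monotone. At a vector with infeasible support, its derivative along each zero coordinate vanishes, so no infeasible $U\ne V$ is weakly stable. It dominates the elastic net and equals it on feasible supports. It therefore in inherits the elastic net's $O(\log d)$ sample size for $\alpha=1$.

### 3.3 Dispersive models

A dispersive model with arbitrary, possibly overlapping, groups is the family of independent sets of a *conflict graph* $G$. Let $G_J$ be the graph left after deleting $J$ and its neighbors. Set $\tau(G)=1$ if $G$ has no vertices, and otherwise

$$\tau(G)=\max\Big\{\max_i\big(1+\tau(G_{\{i\}})\big),\ \max_{ij\text{ an edge}}\big(\tau(G_{\{i\}})+\tau(G_{\{j\}})\big)\Big\}.$$

**Theorem 3.** *If $G$ is not bipartite, the best margin of a relaxation that enforces its independent sets exactly is $1/\tau(G)$. Both $\Omega_p$ and $\Theta_p$ attain it.*

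**Example 2 (Spike trains).** If $G$ has an induced matching with $\nu$ edges, branching on these edges gives $\tau(G)\ge2^\nu$. Spikes that must be at least $\Delta\ge3$ positions apart [7] have $\nu\ge\lfloor d/(\Delta+1)\rfloor$. For fixed $p$ and $\Delta$, enforcing the refractory period thus takes a number of samples exponential in the length of the recording.

### 3.4 Oracle tuning

The definition of $n^*$ uses one $\lambda$ for all signals, as does the consistency theorem of [1], and it puts no upper bound on amplitudes. The next result dispenses with both features, at the cost of a smaller exponent.

**Theorem 4.** *Let $k\ge1000$, $m=k^3$ and $L=\lfloor k^{1/3}\rfloor$, and let $\Phi$ enforce $\mathcal P_{k,m}$ exactly. There is a feasible $J$ with the following property. If $w^*=\mathbb 1_J$ and $n<\frac14(2^{L-1}/k)^{2/\gamma}$, then with probability at least $0.99$, no value of $\lambda$ gives $\mathrm{supp}(\hat w)=J$.*

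The proof is a compression argument. Its first step is a halving argument in the style of Littlestone [9].

## 4 A threshold for $\rho$-submodular penalties

A finite penalty is *$\rho$-submodular*, for $\rho\in(0,1]$, if $F(i|A)\ge\rho F(i|B)$ whenever $A\subseteq B$ and $i\notin B$ [1]. This property is also called weak DR-submodularity [10, 11], and $\rho=1$ is submodularity. We show that $\rho$ is precisely the fraction of violations that such a penalty must tolerate at polynomial cost.

**Theorem 5.** *Let $\epsilon\in(0,1)$.*

**(a)** *Let $t\le(1-\epsilon)\rho k$ and $m\ge\max\{2t+3,\lceil2/\epsilon\rceil\}$. If $\Phi$ has a $\rho$-submodular LCE and enforces $\mathcal P_{k,m}$ with tolerance $t$, then*

$$\mu(\Phi)\le\exp(-\epsilon^3\rho k/24).$$

**(b)** *Let $t\ge(1+\epsilon)\rho k$. Every model of sparsity $k$ has a $\rho$-submodular penalty whose two relaxations enforce it with tolerance $t$ and have margin at least $e^{-1/(\epsilon\rho)}/(k+2)$.*

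Part (a) covers $\Theta_p$ for every $\rho$-submodular penalty, and both relaxations for every submodular one. Its proof replaces one group at a time, as in the lower bound for additive approximate submodularity in [12, Lemma 7].

At tolerance $k/2$, for instance, every submodular norm needs $e^{\Omega(k)}$ samples for fixed $p$. A $1/3$-submodular penalty needs only polynomially many. The step beyond submodularity taken in [1] can thus be worth an exponential factor.

## 5 Numerical illustration

The table evaluates our formulas for the partition model with $k=100$ and $m\ge53$, to two significant digits. The last row uses inequality (9) of the Appendix with $\rho=1$ and $b=2$.

| Tolerance $t$ | 0 | 1 | 10 | 25 |
|---|---|---|---|---|
| Optimal $1/\mu$ over all penalties | $1.3\cdot10^{30}$ | $5.4\cdot10^{17}$ | $2.8\cdot10^{4}$ | $4.4\cdot10^{2}$ |
| Lower bound on $1/\mu$ for submodular penalties | $1.3\cdot10^{30}$ | $1.3\cdot10^{28}$ | $6.5\cdot10^{16}$ | $3.5\cdot10^{6}$ |

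## 6 Conclusion

A tight relaxation need not exclude any support. Exclusion has a price that no choice of set function removes, and for dispersive models this price is exponential. It falls quickly when a few violations are tolerated, provided the penalty is sufficiently non-submodular. The non-homogeneous relaxation has no worst-case advantage in this trade-off.

We do not know whether the exponent $k^{1/3}$ in Theorem 4 is optimal. A model-by-model formula like that of Theorem 3 also remains open for general down-monotone families.

## References

1. M. El Halabi, F. Bach, V. Cevher. Combinatorial penalties: Which structures are preserved by convex relaxations? *AISTATS*, 2018. arXiv:1710.06273.
2. F. Bach. Structured sparsity-inducing norms through submodular functions. *NIPS*, 2010.
3. G. Obozinski, F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.
4. M. El Halabi, V. Cevher. A totally unimodular view of structured sparsity. *AISTATS*, 2015.
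5. R. Jenatton, J.-Y. Audibert, F. Bach. Structured variable selection with sparsity-inducing norms. *JMLR*, 2011.
6. G. Obozinski, L. Jacob, J.-P. Vert. Group Lasso with overlaps: the latent group Lasso approach. arXiv:1110.0413, 2011.
7. C. Hegde, M. Duarte, V. Cevher. Compressive sensing recovery of spike trains using a structured sparsity model. *SPARS*, 2009.
8. L. Csirmaz. The size of a share must be large. *Journal of Cryptology*, 1997.
9. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
10. B. Lehmann, D. Lehmann, N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 2006.
11. M. El Halabi, S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. *ICML*, 2020.
12. F. Chierichetti, A. Dasgupta, R. Kumar. On additive approximate submodularity. arXiv:2010.02912, 2020.

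## 7 Appendix

### 7.1 Active sets (Proof of Proposition 1)

Apply the subdifferential rules for a maximum and for a constraint set to (1). They show that $s\in\partial\Phi(u)$ if and only if $\kappa=|s|^q$ is admissible and

$$u_i=\eta_i\,\mathrm{sign}(s_i)|s_i|^{q-1},\qquad \eta=\sum_Sa_S\mathbb 1_S,\tag{6}$$

for some weights $a_S\ge0$ on the sets active at $\kappa$. For $\Theta_p$, the weights must sum to one. When $q=1$ and $s_i=0$, the first equation is read as $|u_i|\le\eta_i$.

**Lemma 1.** *If $\mathrm{cov}_B(w)<\infty$, some optimal cover uses only sets that are active at a common $\kappa>0$. If $B=\infty$, this $\kappa$ is admissible for $\Omega_p$.*

*Proof.* Replace the costs in (2) by $F(S)-\epsilon|S|$. For small $\epsilon>0$, they remain positive, and an optimal vertex of the new program is also optimal for (2). Duality gives $\kappa^0\ge0$ and $\theta\ge0$, with $\theta=0$ if $B=\infty$, such that

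$$F(S)-\epsilon|S|-\kappa^0(S)\ge-\theta\quad\text{for all }S,$$

with equality on the sets used. Take $\kappa=\kappa^0+\epsilon\mathbb 1_V$. ∎

*Proof of Proposition 1.* **1 ⇒ 2.** Let $u$ witness the weak stability of $U$.

For $p=\infty$, take the cover of $|u|$ given by Lemma 1. If it used a set containing some $i\notin U$, it would also cover $|u|+\epsilon\mathbb 1_{\{i\}}$ for small $\epsilon$. This contradicts stability, so the union of its sets is $U$.

For $p<\infty$, the function $\Phi$ is finite. Hence, for each $i\notin U$, some subgradient at $u$ has $s_i>0$. By sign symmetry and averaging, one subgradient is positive on all of $U^c$. By (6), it is also non-zero on $U$, and $\mathrm{supp}(\eta)=U$.

**2 ⇒ 3.** Let $\eta$ be the average of the indicators of the given active sets. Put $s=(\kappa_U)^{1/q}$, and let $u=\eta\circ s^{q-1}$ on $U$ and $u=0$ elsewhere.

The given sets remain active at $\kappa_U$. Since $\kappa>0$, every set active at $\kappa_U$ lies in $U$. By (6), the plain estimator maps $z=u+\lambda s$ to $u$.

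Both $\hat w$ and $z-\hat w$ are continuous in $z$. For nearby $z$, the support therefore still contains $U$, and all active sets still lie in $U$. By (6), the support equals $U$ on an open set of $z$.

**3 ⇒ 1.** Almost surely $z$ has no zero entry, so the subgradient $(z-\hat w)/\lambda$ is non-zero outside $\mathrm{supp}(\hat w)$. Sign symmetry and the subgradient inequality give weak stability. ∎

### 7.2 Sample size (Proof of Proposition 2)

Let $F$ be the LCE. Put $c=|z|^{\alpha-1}$, $u=c\circ\hat w$ and $\hat J=\mathrm{supp}(\hat w)$. Optimality in (3) gives $z-\hat w=\lambda c\circ s$ with $s\in\partial\Phi(u)$. Since $u_is_i\ge0$,

$$|z_i|=|u_i|/c_i+\lambda c_i|s_i|.\tag{7}$$

Write $\kappa=|s|^q$ and $x=|z|^\gamma/\lambda^q$. Equations (6) and (7) imply two facts almost surely:

- We have $\kappa\le x$, with equality outside $\hat J$.
- The set $\hat J$ is a union of active sets. If $\hat J=\emptyset$, then $\emptyset$ is active.

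**Upper bound.** Assume $\mu>0$. Let $J=\mathrm{supp}(w^*)$, let $\lambda^q=4^{-\gamma}/F(V)$, and let $n$ equal the stated bound. With probability at least $3/4$,

$$\|\xi\|_\infty/\sqrt n<\tfrac14(\mu/d)^{1/\gamma}.$$

On this event, $x_j>F(V)$ for all $j\in J$, and $x(J^c)<\delta$.

If $j\in J\setminus\hat J$, take an active $S\subseteq\hat J$. Then $x_j=\kappa_j\le F(j|S)\le F(V)$, a contradiction.

If $i\in\hat J\setminus J$, take an active $S\ni i$. Then $x(J^c)\ge\kappa(S\setminus J)\ge F(S)-F(S\cap J)\ge\delta$, again a contradiction.

**Lower bound.** Suppose $(n,\lambda)$ succeeds for all signals in the class. First take $w^*=\mathbb 1_{\{j\}}$. Recovery makes $\{j\}$ active, so $x_j\ge\kappa_j\ge F(\{j\})$. Since $P(|z_j|>2)<3/4$, we obtain

$$\lambda^q\max_jF(\{j\})\le2^\gamma.\tag{8}$$

Choose $J\in\mathcal M$ and $i\notin J$ with $F(i|J)=\delta$ and $|J|$ minimal. We define signals with support $J$, indexed by $C\to\infty$. For fixed noise, we claim that recovery along a sequence $C\to\infty$ forces $x_i\le\delta$. Note that $x_i$ does not depend on $C$.

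For $\Theta_p$, take $w^*=C\mathbb 1_J$, and suppose $\hat J=J$. If an active $S\subseteq J$ misses some $j\in J$, then $\kappa_j\le F(j|S)\le F(J)$. Both $s_j$ and $u_j$ are then bounded independently of $C$, which contradicts (7) for large $C$. So $J$ is active, and $x_i=\kappa_i\le F(i|J)=\delta$.

For $\Omega_p$, the claim is immediate if $J=\emptyset$. Otherwise, since $F$ is the LCE, duality in (2) gives an admissible $\kappa^*$ supported on $J$ with $\kappa^*(J)=F(J)$. By minimality of $|J|$, we have $\kappa^*_j\ge F(j|J-j)>0$ on $J$. Put $u^*=(\kappa^*)^{1/p}$ on $J$ and $u^*=0$ elsewhere, and take $w^*=(Cu^*)^{1/\alpha}$.

Subgradients of a norm are bounded, so (7) gives $u/C\to u^*$. Any limit point $\bar s$ of $s$ therefore lies in $\partial\Omega_p(u^*)$. With $\bar\kappa=|\bar s|^q$, Hölder's inequality gives

$$F(J)=\big((\kappa^*)^{1/q}\big)^\top u^*\le\Omega_p(u^*)=\bar s^\top u^*\le\bar\kappa(J)^{1/q}F(J)^{1/p}.$$

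Thus $\bar\kappa(J)\ge F(J)$. Admissibility then yields $x_i=\bar\kappa_i\le F(i|J)=\delta$, which proves the claim.

By Fatou's lemma,

$$\tfrac34\le P(x_i\le\delta)=P\big(|\xi_i|\le\sqrt n(\lambda^q\delta)^{1/\gamma}\big).$$

Hence $\sqrt n(\lambda^q\delta)^{1/\gamma}\ge1$. Combining this with (8) finishes the proof. ∎

### 7.3 Forced inequalities (Proof of Theorem 1)

Call a set *light* if its excess is at most $t$, and *large* if its size is at least $N$. Let $w=\sum_l\mathbb 1_{A_l}$. Take $B=b$ for $\Theta_p$ and $B=\infty$ for $\Omega_p$.

Among the optimal covers of $w$, choose $a$ maximizing the total weight $\theta$ of the large sets. We show that $\theta\ge1$.

Suppose $\theta<1$. The support of $w'=\sum_{|S|<N}a_S\mathbb 1_S$ then contains $\bigcup_lA_l$, so it is not light. Take an optimal cover of $w'$ with budget $B-\theta$ as in Lemma 1, and let $S_1,\dots,S_r$ be the sets it uses. By Proposition 1, every union of these sets is allowed.

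If none of them is large, each is light. If $S_1\cup\dots\cup S_j$ is light, its union with $S_{j+1}$ is allowed and not large, so it is light as well. By induction the whole union is light, which is impossible.

So the cover of $w'$ uses a large set. Substituting it for the non-large part of $a$ gives an optimal cover of $w$ with larger $\theta$, a contradiction.

The sets $A_l$ form a cover of $w$. The sets $S\cap J$, with weights $a_S$, form a cover of $b\mathbb 1_J$. Therefore

$$\sum_Sa_SF(S)\le\sum_lF(A_l),\qquad \sum_Sa_SF(S\cap J)\ge\mathrm{cov}_B(b\mathbb 1_J)=bF(J).$$

Subtract the second inequality from the first. Every term $F(S)-F(S\cap J)$ is nonnegative, and the large sets have total weight at least one. One of them satisfies (4). ∎

### 7.4 Optimal margins (Proof of Theorems 2 and 3, and Corollary 1)

For a finite penalty, write $D(A)=F(V)-F(A)$.

**Lemma 2.** *Let $F$ be a finite penalty.*

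**(a)** *If $F(i|J)\ge\delta_0$ for all $J\in\mathcal M$ and $i\notin J$, both relaxations have margin at least $\delta_0/F(V)$.*

**(b)** *Let $h\ge0$ be an integer, and suppose $D(S-i)\ge\frac{h+2}{h+1}D(S)$ whenever $i\in S$. Then, for both relaxations, every allowed $U\ne V$ contains a set $J$ with $D(J)>0$ and $|U\setminus J|\le h$.*

*Proof.* (a) Only $\Omega_p$ needs an argument, and we follow the proof of [1, Proposition 3]. Take an admissible $\kappa$ supported on $J$ with $\kappa(J)=\Omega_\infty(\mathbb 1_J)$. Setting $\kappa_i=\delta_0$ keeps it admissible, because $F(S\cap J)+\delta_0\le F(S)$ for every $S\ni i$. So the LCE has gains at least $\delta_0$ on $\mathcal M$. Its value at $V$ is at most $F(V)$.

(b) Write $U$ as a union of sets active at some $\kappa>0$, and let $J$ be the one with the smallest $D$. Comparing $J$ with $V$ gives

$$\kappa(U\setminus J)<\kappa(V\setminus J)\le D(J).$$

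Each $i\in U$ lies in one of these sets $S$. Comparing $S$ with $S-i$ gives $\kappa_i\ge D(S-i)-D(S)\ge D(J)/(h+1)$. Hence $|U\setminus J|<h+1$. ∎

*Proof of Theorem 2.* Put $r=\frac{t+1}{t+2}$.

(a) Define $\psi(k)=1$ and $\psi(j-1)=\psi(j)+\max\{1,\psi(j)/(t+1)\}$. Then $\psi(k-t)=t+1$ and $\psi(0)=1/\mu_{k,t}$. Let

$$F(A)=\begin{cases}\psi(0)-\psi(|A|)&\text{if }A\in\mathcal M,\\ \psi(0)&\text{otherwise.}\end{cases}$$

Lemma 2 applies with $\delta_0=1$ and $h=t$, and $D(J)>0$ holds only for feasible $J$.

(b) Let $F$ be the LCE. Sets of excess at most $t$ have size at most $k+t$, and $2(k+t)<km$. So (5) applies, and in particular $F(V)<\infty$.

Suppose a feasible $J$ misses a group, and choose $e_1,\dots,e_{t+2}$ in that group. By (5),

$$D(J)\le\sum_{l=1}^{t+2}F(e_l|J).$$

Hence $D(J+e_l)\le rD(J)$ for some $l$. After $k-t$ such steps from $\emptyset$, we reach a feasible $J$ with $D(J)\le r^{k-t}F(V)$.

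Now add $t$ further elements while staying feasible, and then one arbitrary element. These $t+1$ gains are each at least $\delta$, and their sum is at most $D(J)$. So $\mu\le\mu_{k,t}$.

(c) Let $F$ be the LCE. Theorem 1 applies with $N=\ell m$. Let $D_j$ be the minimum of $F(H)-F(A)$ over all $A\subseteq H$ with $A$ feasible, $|A|\le j$ and $|H|\ge N$. By (4), $D_0\le(t+2)\max_iF(\{i\})$.

For $j<\ell$, take a pair $(A,H)$ attaining $D_j$. At least $m>k(t+1)$ elements of $H$ lie in groups that $A$ misses. So one such group contains $e_1,\dots,e_{t+2}\in H$.

Applying (4) to the sets $A+e_l$ gives $D_j\le\sum_lF(e_l|A)$. For the largest of these gains, the pair $(A+e_l,H)$ shows that $D_{j+1}\le rD_j$. Finally $\delta\le D_\ell\le r^\ell D_0$, and Proposition 2 applies. ∎

Corollary 1 follows from parts (a) and (b), Proposition 2, and the bound $F(V)\le d\max_jF(\{j\})$.

*Proof of Theorem 3.* Since $G$ is not bipartite, no two feasible sets cover $V$. So (5) holds for the LCE of any relaxation that enforces the model exactly.

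Let $J$ be feasible. Then $D(J)\ge\delta$, and $D(J)\ge\delta+D(J+i)$ for each vertex $i$ of $G_J$. By (5), $D(J)\ge D(J+i)+D(J+j)$ for each edge $ij$ of $G_J$. Induction gives $D(J)\ge\delta\,\tau(G_J)$, and hence $\mu\le1/\tau(G)$.

Conversely, let $F(J)=\tau(G)-\tau(G_J)$ on feasible sets, and $F=\tau(G)$ elsewhere. By Lemma 2(a), both margins are at least $1/\tau(G)$.

Suppose an infeasible $U\ne V$ is a union of sets active at some $\kappa>0$. Comparison with $V$ shows that each of these sets is feasible. So two of them, $A\ni i$ and $B\ni j$, contain the ends of an edge $ij$. This edge belongs to $G_{A\cap B}$, so the recursion gives $D(A\cap B)\ge D(A)+D(B)$. Since $\kappa(V)>\kappa(A\cup B)$,

$$(F-\kappa)(V)+(F-\kappa)(A\cap B)<(F-\kappa)(A)+(F-\kappa)(B).$$

This contradicts the activity of $A$ and $B$. ∎

### 7.5 Oracle tuning (Proof of Theorem 4)

Let $F$ be the LCE. Throughout this proof, divide $F$ and the vectors $\kappa$ and $x$ of Section 7.2 by $F(V)$, so that $F(V)=1$. By (5),

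$$D(A)+D(B)\le D(A\cap B)\quad\text{whenever }A\cup B\text{ is infeasible.}\tag{P}$$

A *transversal* contains exactly one element of each group. Call a transversal $J$ *good* if there are $\kappa\ge0$ and $\sigma\ge2^{-L}$ such that

$$D(S)\le\sigma+\kappa(J\setminus S)\quad\text{for all }S\subseteq J,$$

and the sets attaining equality, which we call *binding*, cover $J$. Steps 1 and 2 show that at most a quarter of the $m^k$ transversals are good.

**Step 1: binding sets are usually small.** Let $\Pi(C)=\{e\notin C:D(C+e)>D(C)/2\}$. By (P), this set has at most one element in each group.

Given $S$ with $D(S)\ge2^{-L}$, start from $C=\emptyset$ and repeatedly add an element of $S\setminus(C\cup\Pi(C))$. Each addition at least halves $D(C)$. The process therefore stops with $|C|\le L$ and $S\setminus C\subseteq\Pi(C)$.

For a uniformly random transversal $J$, consider the event that $J$ contains sets $C$ and $Q$ with $|C|\le L$, $|Q|=L$ and $Q\subseteq\Pi(C)$. A union bound over the groups they occupy bounds its probability by $(k+1)^Lk^Lm^{-L}\le1/8$. Outside this event, every binding set has size less than $2L$.

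**Step 2: the remaining good transversals have short descriptions.** Let $J$ be good, with all binding sets of size less than $2L$. For $U\subseteq J$, write $\theta=\sigma+\kappa(J\setminus U)$.

Start with $U$ equal to a binding set, so that $\theta\le1$. While some binding $S$ has $\kappa(S\setminus U)>\theta/3$, add $S$ to $U$. Each addition multiplies $\theta$ by less than $2/3$, and $\theta\ge2^{-L}$ throughout. There are fewer than $2L$ additions, so at the end $|U|\le4L^2$.

For $e$ in a group that $U$ misses, define the score

$$\pi(e)=\max_{C\subseteq U}\{D(C+e)-\kappa(U\setminus C)\}.$$

For $e\in J\setminus U$, take a binding $S\ni e$ and $C=S\cap U$. This gives

$$\pi(e)\ge D(S)-\kappa(U\setminus S)=\theta-\kappa(S\setminus U)\ge2\theta/3.$$

Let $e'\ne e$ be in the same group, and let $C$ and $C'$ attain the two scores. By (P),

$$\pi(e)+\pi(e')\le D(C\cap C')-\kappa\big(U\setminus(C\cap C')\big)\le\theta.$$

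So $\pi(e')\le\theta/3$. Thus $e$ has the highest score in its group, by a gap of at least $2^{-L}/3$.

Cap the entries of $\kappa_U$ at one. Since $D\le1$, this leaves $\max\{\pi,0\}$ unchanged. Then round them down to multiples of $2^{-L}/(4k)$. Scores increase by at most $2^{-L}/4$, so the winner in each group is unchanged.

Hence $U$ and these rounded values determine $J$. Since $d=k^4$, there are at most $(2^{L+3}k^5)^{4L^2}$ descriptions. For $k\ge1000$, we have $L^3\le k$ and $L^2\le k/10$, so

$$4L^2(L+3+5\log_2k)\le5.2k+2k\log_2k\le3k\log_2k-3.$$

The number of descriptions is thus at most $m^k/8$.

**Step 3: recovery fails.** By (P), each group has at most one element with $F(\{e\})<1/2$. So we can choose a transversal $J$ that is not good and contains an element $e$ with $F(\{e\})\ge1/2$.

Suppose $\hat J=J$ for some $\lambda$, and take $\kappa$ and $x$ from Section 7.2. Let $v=\min_S(F(S)-\kappa(S))\le0$ and $\sigma=1-\kappa(J)-v$. Then $D(S)\le\sigma+\kappa(J\setminus S)$ for $S\subseteq J$, with equality on the active sets, and these cover $J$. Since $J$ is not good, $\sigma<2^{-L}$.

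The inequality $1-\kappa(V)\ge v$ gives $x(J^c)=\kappa(J^c)\le\sigma$. An active $S\subseteq J$ containing $e$ gives $x(J)\ge\kappa(S)\ge F(S)\ge1/2$. Taking the ratio eliminates $\lambda$:

$$\max_{i\notin J}|z_i|\le(k2^{1-L})^{1/\gamma}\max_{j\in J}|z_j|.$$

With probability at least $1-k^{-3}-0.7^k>0.99$, the number $Z=\max_{i\notin J}|\xi_i|$ is at least both $1$ and $\max_{j\in J}|\xi_j|$. On that event, the last display gives $Z/\sqrt n\le2Z(k2^{1-L})^{1/\gamma}$. This contradicts the bound on $n$. ∎

### 7.6 The threshold in $\rho$ (Proof of Theorem 5)

(a) Let $F$ be the LCE. Fix $2\le b\le m$, and choose a set $E_g$ of $b$ elements in each group $g$. For $A$ disjoint from $E_g$, $\rho$-submodularity gives $\rho\,(F(A\cup E_g)-F(A))\le\sum_{e\in E_g}F(e|A)$. Equivalently,

$$\frac1b\sum_{e\in E_g}D(A+e)\le\Big(1-\frac\rho b\Big)D(A)+\frac\rho bD(A\cup E_g).$$

Let $J$ contain one uniformly random element of each $E_g$. Let $R$ be the union of a random collection of the sets $E_g$, each included independently with probability $\rho/b$. Applying the inequality to one group at a time gives $\mathbb E\,D(J)\le\mathbb E\,D(R)$.

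By (5), applied to a single set, $D$ vanishes on sets of excess greater than $t$. Also $D(J)\ge\delta$, and $\mathrm{ex}(R)=(b-1)Z$ with $Z\sim\mathrm{Bin}(k,\rho/b)$. Therefore

$$\mu(\Phi)\le P\big((b-1)Z\le t\big).\tag{9}$$

Take $b=\lceil2/\epsilon\rceil\le3/\epsilon$. Then $t/(b-1)\le(1-\epsilon/2)\,\mathbb EZ$. The Chernoff bound gives

$$\mu(\Phi)\le\exp\big(-\epsilon^2\rho k/(8b)\big)\le\exp(-\epsilon^3\rho k/24).$$

(b) Let $h=\lfloor\epsilon\rho k\rfloor$ and $r=\frac{h+1}{h+2}$. Define

$$g(A)=|A|+(\rho^{-1}-1)\,\mathrm{ex}(A),\qquad F(A)=1-r^{\min\{g(A),\,k+1\}}.$$

Every gain of $g$ is $1$ or $1/\rho$, and $F=f\circ g$ for a nondecreasing concave $f$. So, for $A\subseteq B$ and $i\notin B$,

$$\rho F(i|B)\le f(g(B)+1)-f(g(B))\le f(g(A)+1)-f(g(A))\le F(i|A).$$

Thus $F$ is $\rho$-submodular.

Since $g(V)\ge k+1$, we have $D(A)=(r^{g(A)}-r^{k+1})_+$. This function satisfies the hypothesis of Lemma 2(b). A nonempty $J$ has $g(J)\ge1+\mathrm{ex}(J)/\rho$, so $D(J)>0$ implies $\mathrm{ex}(J)<\rho k$. Every allowed $U\ne V$ therefore has $\mathrm{ex}(U)\le\rho k+h\le t$.

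Finally, $F(V)\le1$, and all gains at feasible sets are at least $r^k(1-r)$. By Lemma 2(a), both margins are at least

$$r^k(1-r)\ge\frac{e^{-k/(h+1)}}{h+2}\ge\frac{e^{-1/(\epsilon\rho)}}{k+2}.\qquad∎$$
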